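# A sharp parameter-sharing threshold for the classical recovery of sparse variational landscapes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing can reconstruct a variational cost function from few quantum queries when the function is nearly sparse in the Fourier basis. We ask when these queries are needed at all. For circuits of Clifford gates and Pauli rotations, the answer is set by the number $k$ of rotations that share a parameter. For $k\le3$, every Fourier coefficient can be estimated in classical polynomial time, at any depth. Sparse recovery is then classical too. It takes polynomial time for $k\le 2$, and for $k=3$ it takes quasi-polynomial time, which is polynomial at fixed sparsity and accuracy. For $k=4$ both tasks are BQP-complete, even for landscapes exponentially close in mean square to a single cosine. Exactly sparse landscapes, in contrast, can be computed classically in quasi-polynomial time for every fixed $k$.

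## I. Introduction

A variational quantum algorithm (VQA) uses quantum hardware to evaluate a parameterised expectation value, its cost function. For the usual gate sets this function is a trigonometric polynomial. If a few frequencies carry most of its weight, the landscape has a short classical description, and one may ask what resources it takes to find that description.

Fontana, Rungger, Duncan and Cîrstoiu [1] gave two routes. For *Clifford variational circuits* with logarithmically many rotations, they compute the closed form without a quantum computer. For larger circuits, especially those with correlated parameters, they sample the landscape on a quantum computer and apply a Fourier transform or Basis Pursuit Denoising. The second route treats the cost function as a black box, although the circuit is known. This leaves open whether the sparsity that makes recovery possible also makes the quantum samples unnecessary.

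Later classical methods rely on independent gates or small angles. For independent parameters, Nemkov, Kiktenko and Fedorov [2] compute any given Fourier term efficiently, and all terms up to a given degree in time exponential in that degree. In the same setting, first and second moments can be obtained by sampling Clifford angles [3, 4]. The average-case simulation guarantees for noisy [5] and noiseless [6] circuits do not cover correlated angles, while the surrogates of [7] allow them on small patches of the landscape. Barthe *et al.* [8] extract Fourier coefficients on a quantum computer, but their hardness result for parameterised circuits comes from universal fixed gates.

When the fixed gates are Clifford, heavy sharing is clearly hard. If one parameter drives every rotation, the landscape has polynomially many frequencies, yet at angle $\pi/4$ the circuit performs an arbitrary Clifford+$T$ computation. We therefore ask: *how many rotations must share a parameter before sparse recovery needs a quantum computer?* The answer is four.

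Firstly, we show that with at most three rotations per parameter, any Fourier coefficient can be estimated classically. Neither the depth nor the degree of the coefficient is restricted.

Secondly, we give classical algorithms that locate the large coefficients, and so perform sparse recovery without quantum queries.

Finally, we show that with four rotations per parameter, a Clifford variational circuit can run any quantum computation for all but an exponentially small fraction of parameter values. Its landscape is then as easy to recover from quantum samples as a cosine, but recovering it is BQP-hard. We complement this with a classical algorithm for exactly sparse landscapes.

## II. Fourier coefficients with shared parameters

We consider Clifford variational circuits on $N$ qubits, with $M$ rotations and $d\le M$ parameters:

$$U(\theta)=V_M\,e^{-iP_M\theta_{j_M}/2}\,V_{M-1}\cdots V_1\,e^{-iP_1\theta_{j_1}/2}\,V_0 .$$

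The $V_g$ are Clifford circuits and the $P_g$ are signed Pauli strings. The circuit has *sharing* $k$ if each parameter occurs in at most $k$ rotations. These rotations need not commute and may lie anywhere in the circuit. A rotation by an integer multiple $m\theta_j$ counts $|m|$ times.

The input $|\psi_{\rm in}\rangle$ is a stabiliser state. The observable $O$ is a rational combination of Pauli strings whose coefficients have absolute values summing to at most 1. The cost function is

$$C(\theta)=\langle\psi_{\rm in}|U^\dagger(\theta)\,O\,U(\theta)|\psi_{\rm in}\rangle=\sum_{\omega\in\{-k,\dots,k\}^d}\hat c_\omega\, e^{i\omega\cdot\theta}.$$

We write $S\ge\max(2,N,M)$ for the length of the description of the instance.

Small values of $k$ cover many standard gates, when each gate has its own suitably scaled parameter. Controlled rotations, Givens rotations and fermionic single excitations have $k=2$. Controlled phases and the exchange gate $e^{-i\theta(XX+YY+ZZ)/2}$ have $k=3$. Doubly controlled rotations have $k=4$.

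### A. Estimating coefficients without quantum queries

On the *Clifford grid* $\{0,\pi/2,\pi,3\pi/2\}^d$ the cost function is classically computable. For $k=1$ this grid resolves all frequencies, so one can simply sample it. For $k\ge2$ it lies below the Nyquist rate. For example, $\sin2\theta$ is a cost function with $k=2$ that vanishes on the whole grid. Nevertheless, the aliased coefficients can be separated.

**Theorem 1 (Coefficients are classical up to threefold sharing).** *If $k\le3$, then for any given $\omega$ a classical algorithm estimates $\hat c_\omega$ to additive error $\epsilon$, with failure probability $\gamma$, in time $\mathrm{poly}(S)\,\epsilon^{-2}\log(2/\gamma)$.*

The proof is in Appendix B. In the output state, the frequency of each parameter lies in $\{0,1,2,3\}$ and so consists of two bits. A Clifford circuit can write the low bit into an ancilla, while the choice between the angles $0$ and $\pi/2$ Fourier transforms the high bit. In this mixed basis, every frequency shift has an estimator of bounded variance.

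## III. Sparse recovery without quantum queries

We measure error in mean square, as in the numerical experiments of [1]. Let $\|f\|_2^2=\mathbb E_\theta|f(\theta)|^2$ for uniform $\theta\in[0,2\pi)^d$. Let $\sigma_s(C)$ be the distance in this norm from $C$ to the nearest trigonometric polynomial with at most $s$ frequencies.

**Definition 2 (Sparse recovery).** Given an instance, an integer $s\ge1$ and $0<\eta\le1/2$, the task is to list the terms of a trigonometric polynomial $g$ such that, with probability at least $2/3$,

$$\|C-g\|_2\le\sigma_s(C)+\eta .$$

The frequencies are not given in advance. With quantum queries, the Kushilevitz–Mansour algorithm [9] solves this task in time $\mathrm{poly}(S,s,1/\eta)$ for every $k$ (Appendix C.4).

### A. Threefold sharing is classically recoverable

**Theorem 3 (Classical sparse recovery).** *Sparse recovery can be performed classically*

*(a) in time $\mathrm{poly}(S,s,1/\eta)$ if $k\le2$;*

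*(b) in time $S^{O(\log(s/\eta))}$ if $k\le3$.*

The proof is in Appendix C. The usual search for large coefficients averages a product of two cost functions. This doubles the sharing, so Theorem 1 does not apply to it. For $k=2$ we search the vector-valued function $U^\dagger OU|\psi_{\rm in}\rangle$ instead, in an order that makes enough gates cancel. For $k=3$ we show that a frequency with $|\hat c_\omega|\ge\epsilon$ can be reconstructed from $O(\log(1/\epsilon))$ of its entries.

### B. Fourfold sharing is BQP-complete

We call a task BQP-complete if it is solvable in quantum polynomial time and every promise problem in BQP reduces to it.

**Theorem 4 (Fourfold sharing is universal).** *Let $Q$ be a circuit of Clifford and Toffoli gates, let $\mu=\langle0|Q^\dagger Z_1Q|0\rangle$, and let $r\ge1$. In time polynomial in $r$ and the size of $Q$, one can construct a Clifford variational circuit with sharing 4, input $|0\cdots0\rangle$ and observable $Z_1$, such that*

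$$\|C-\mu\cos\theta_1\|_2\le2^{-r}.$$

*Consequently, for every $k\ge4$, estimating a given coefficient to error $1/4$ is BQP-complete. So is sparse recovery with $s=2$ and $\eta=1/4$.*

The proof is in Appendix D. A doubly controlled rotation by a random angle computes the AND of its controls with one-sided error. We amplify it to an almost perfect measurement of the AND. This measurement supplies both magic states and the classical feed-forward needed to use them, all within a unitary circuit.

When $|\mu|$ is close to 1 these landscapes have constant variance, so they have no narrow gorge. Moreover, $m$ shots taken at uniformly random points are within total variation distance $m2^{-r}$ of shots with mean $\mu\cos\theta_1$. Any method that recovers a cosine from such samples therefore recovers $C$.

The same instances are hard to evaluate on average. An algorithm that estimates $C(\theta)$ to within $0.1$ on nine tenths of parameter space reveals the sign of $\mu$ whenever $|\mu|\ge0.9$ and $r$ is large.

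### C. Can exactly sparse cost functions be hard?

The landscapes of Theorem 4 have an exponentially small tail of further frequencies. This tail is essential.

**Theorem 5 (Exact sparsity is classical).** *For any $k$, suppose that $C$ has at most $s$ nonzero Fourier coefficients. Given $s$, a deterministic classical algorithm computes its exact closed form in time $\mathrm{poly}(S)\,(2^kd)^{O(\log(s+1))}$.*

The proof is in Appendix E. The time is quasi-polynomial when $s$ is polynomial and $k$ is polylogarithmic in $S$. Unlike the closed-form theorem of [1], this allows polynomially many rotations. It also shows that the hard instances cannot be made exactly sparse, unless BQP can be simulated in quasi-polynomial time.

## IV. Discussion

The results are summarised below.

| Sharing | Estimating one coefficient | Sparse recovery |
|---|---|---|
| $k\le2$ | classical, polynomial | classical, polynomial |
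| $k=3$ | classical, polynomial | classical, $S^{O(\log(s/\eta))}$ |
| $k\ge4$ | BQP-complete | BQP-complete |

Assuming that quantum computation cannot be simulated in classical polynomial time, the threshold is sharp both for coefficient estimation and for recovery at fixed $s\ge 2$ and $\eta\le 1/4$. For polynomial $s/\eta$, our algorithm at $k=3$ is only quasi-polynomial, and we do not know whether this can be improved. The overhead lies entirely in locating the frequencies. Given polynomially many candidates, Theorem 1 already yields polynomial time.

Theorem 3 gives a mean-square guarantee. It does not control the error at a particular point, such as an optimum inside a narrow gorge, and it does not simulate landscapes that are far from sparse. Theorem 4 concerns specially constructed circuits, and does not show that the QAOA instances studied in [1] are hard.

Sparsity has been used for classical simulation before. Schwarz and Van den Nest [10] combine the Kushilevitz–Mansour algorithm with the sampling methods of [11] to simulate certain circuits with sparse output distributions. Takahashi, Miyamoto and Kunihiro [12] treat circuits followed by Fourier-sparse post-processing. Those results concern the output bits of a fixed circuit. Here the Fourier variables are continuous circuit parameters, and the difficulty is that the Clifford points undersample them.

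## V. Conclusion

We have determined how much parameter sharing it takes for quantum queries to matter in the sparse recovery of Clifford variational landscapes. With up to three rotations per parameter they can be replaced by stabiliser computations, at a cost that is at most quasi-polynomial. With four, recovering a landscape that is almost a single cosine is as hard as general quantum computation.

---

# APPENDIX

## Appendix A: Notation and conventions

Expectations are uniform unless stated otherwise. We write $[d]=\{1,\dots,d\}$, and $\omega_T$ for the restriction of $\omega$ to $T\subseteq[d]$. Let $\mathcal G=\{0,\pi/2,\pi,3\pi/2\}$. The mean of $e^{im\theta}$ over $\mathcal G$ is 1 if $4\mid m$, and 0 otherwise.

We use the phase-sensitive Gottesman–Knill theorem [13]. For vectors obtained from $|0\cdots0\rangle$ by Clifford gates and projectors $(1\pm P)/2$, with $P$ a Pauli string, inner products can be computed exactly in polynomial time. Computational-basis measurements on stabiliser states can be sampled in polynomial time.

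Without changing $C$, we replace each rotation by $\Pi_0+e^{i\theta}\Pi_1$, where $\Pi_b=(1+(-1)^bP)/2$. Then

$$|\psi(\theta)\rangle:=U(\theta)|\psi_{\rm in}\rangle=\sum_{\ell\in\{0,\dots,k\}^d}e^{i\ell\cdot\theta}|\psi_\ell\rangle .$$

An equivalent expansion is used in [8]. Setting $\psi_\ell=0$ for all other $\ell\in\mathbb Z^d$, we have

$$\sum_\ell\|\psi_\ell\|^2=1,\qquad \hat c_\omega=\sum_\ell\langle\psi_\ell|O|\psi_{\ell+\omega}\rangle. \tag{A1}$$

A frequency is *$\epsilon$-heavy* if $|\hat c_\omega|\ge\epsilon$. To estimate coefficients or list heavy frequencies, it suffices to treat a single Pauli string $O$. Indeed, coefficients are linear in $O$, and a frequency that is heavy for $O$ is heavy for one of its Pauli strings.

When an algorithm uses many estimates, we repeat each logarithmically often so that all hold simultaneously with high probability.

## Appendix B: Proof of Theorem 1

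The last step of the proof is importance sampling in the manner of Van den Nest [11]. The first two steps provide a representation to which it applies.

**Step 1: a mixed basis.** Since $k\le3$, we can write $\ell=x+2h$ with $x,h\in\{0,1\}^d$. For $a\in\{0,1\}^d$ define

$$|\phi_{a,x}\rangle=\sum_h(-1)^{a\cdot h}|\psi_{x+2h}\rangle,\qquad\text{so that}\qquad|\psi_{x+2h}\rangle=\mathbb E_a(-1)^{a\cdot h}|\phi_{a,x}\rangle. \tag{B1}$$

Add one ancilla in $|0\rangle$ for each parameter. Replace each rotation driven by $\theta_j$ with

$$\Pi_0\otimes1+i^{a_j}\Pi_1\otimes X_j,$$

where $X_j$ acts on ancilla $j$. This gate is Clifford: in a Clifford basis where the generator is a single $Z$, it is a CNOT times a power of the phase gate. The resulting stabiliser state is

$$\sum_\ell i^{a\cdot\ell}|\psi_\ell\rangle|\ell\bmod2\rangle=\sum_x i^{a\cdot x}|\phi_{a,x}\rangle|x\rangle .$$

Therefore, for every $a$,

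$$\sum_x\|\phi_{a,x}\|^2=1. \tag{B2}$$

In polynomial time we can sample $x$ from this distribution and compute any matrix element $\langle\phi_{a,x}|O|\phi_{a',x'}\rangle$.

**Step 2: the frequency shift.** Fix $\omega$. For each $x$, define $x'\in\{0,1\}^d$ and $\delta\in\mathbb Z^d$ by $x+\omega=x'+2\delta$. The map $x\mapsto x'$ is a bijection. By (A1) and (B1), the terms with $\ell\equiv x \pmod 2$ contribute to $\hat c_\omega$ the amount

$$\mathbb E_{a,a'}\Big[\langle\phi_{a,x}|O|\phi_{a',x'}\rangle\prod_{j=1}^d\ \sum_{h_j:\ h_j,\,h_j+\delta_j\in\{0,1\}}(-1)^{a_jh_j+a'_j(h_j+\delta_j)}\Big].$$

The $j$th factor of the product equals

$$\begin{cases}2\cdot\mathbf 1[a_j=a'_j]&\delta_j=0,\\ (-1)^{a'_j}&\delta_j=1,\\ (-1)^{a_j}&\delta_j=-1,\\ 0&|\delta_j|\ge2.\end{cases}$$

Let $\nu_x$ be the following distribution on pairs $(a,a')$. The string $a$ is uniform. We set $a'_j=a_j$ where $\delta_j=0$, and choose the other bits of $a'$ independently and uniformly. For every $x$, both marginals of $\nu_x$ are uniform. Let $\tau(x,a,a')\in\{0,\pm1\}$ be the product of the factors with $\delta_j\ne0$. Then

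$$\hat c_\omega=\sum_x\mathbb E_{(a,a')\sim\nu_x}\big[\tau\,\langle\phi_{a,x}|O|\phi_{a',x'}\rangle\big]. \tag{B3}$$

**Step 3: the estimator.** Draw $a$ uniformly, then $x$ with probability $\|\phi_{a,x}\|^2$, then $a'$ from $\nu_x$ conditioned on $a$. Output

$$Y=\tau\,\frac{\langle\phi_{a,x}|O|\phi_{a',x'}\rangle}{\|\phi_{a,x}\|^2}.$$

Terms with $\phi_{a,x}=0$ vanish in (B3), so $\mathbb EY=\hat c_\omega$. By Cauchy–Schwarz and $\|O\|\le1$,

$$\mathbb E|Y|^2\le\sum_x\mathbb E_{(a,a')\sim\nu_x}\|\phi_{a',x'}\|^2=\mathbb E_{a'}\sum_x\|\phi_{a',x'}\|^2=1 .$$

The first equality uses the uniform marginal of $a'$. The second uses (B2) and the bijection $x\mapsto x'$. A median of means of $O(\epsilon^{-2}\log(2/\gamma))$ samples, taken separately for the real and imaginary parts, proves the theorem. ∎

## Appendix C: Proof of Theorem 3

### 1. Reduction to listing heavy frequencies

Put $\epsilon=\eta/\sqrt{2s}$, and suppose we have a list containing every $\epsilon$-heavy frequency. Using Theorem 1, estimate each listed coefficient to within $\epsilon/4$. Keep those whose estimate has modulus at least $3\epsilon/4$.

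All $\epsilon$-heavy frequencies are kept, and all kept frequencies are $\epsilon/2$-heavy. Since $|C|\le1$, Parseval's identity shows that at most $4/\epsilon^2$ are kept. Estimate these again to within $\eta\epsilon/3$, and let $g$ be the resulting polynomial.

Among the $s$ largest coefficients of $C$, each one omitted from $g$ has modulus below $\epsilon$. Hence

$$\|C-g\|_2^2\le\sigma_s(C)^2+s\epsilon^2+\frac4{\epsilon^2}\Big(\frac{\eta\epsilon}3\Big)^2\le\sigma_s(C)^2+\eta^2 .$$

It remains to produce the list, for a single Pauli string $O$.

### 2. Twofold sharing

Let $|v(\theta)\rangle=U^\dagger OU|\psi_{\rm in}\rangle=\sum_\omega e^{i\omega\cdot\theta}|v_\omega\rangle$. This is a unit vector, and $\hat c_\omega=\langle\psi_{\rm in}|v_\omega\rangle$. Number the parameters so that the first occurrences of $\theta_d,\theta_{d-1},\dots,\theta_1$ come in this order in time. For a prefix $\alpha\in\mathbb Z^j$ define

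$$W(\alpha)=\sum_{\omega:\ \omega_{[j]}=\alpha}\|v_\omega\|^2 .$$

For each $j$ these weights sum to 1. Every prefix of an $\epsilon$-heavy frequency has weight at least $\epsilon^2$.

**Lemma 6.** *If $k\le2$, then $W(\alpha)$ is the mean of a random variable of modulus at most 1 that can be sampled classically in time $\mathrm{poly}(S)$.*

*Proof.* Write $\theta=(\varphi,\zeta)$, where $\varphi$ consists of the first $j$ parameters. By Parseval's identity,

$$W(\alpha)=\mathbb E_\zeta\|w(\zeta)\|^2,\qquad|w(\zeta)\rangle=\mathbb E_\varphi\, e^{-i\alpha\cdot\varphi}|v(\varphi,\zeta)\rangle .$$

We move both averages to Clifford angles.

Cut the circuit just before the first occurrence of $\theta_j$, so that $U=U_{\rm late}(\varphi,\zeta)\,U_{\rm early}(\zeta)$. Set $O_\alpha(\zeta)=\mathbb E_\varphi\, e^{-i\alpha\cdot\varphi}\,U_{\rm late}^\dagger OU_{\rm late}$. Then $|w\rangle=U_{\rm early}^\dagger O_\alpha U_{\rm early}|\psi_{\rm in}\rangle$. The leftmost unitary drops out of the norm:

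$$\|w(\zeta)\|^2=\langle\psi_{\rm in}|U_{\rm early}^\dagger\,O_\alpha^\dagger O_\alpha\,U_{\rm early}|\psi_{\rm in}\rangle .$$

If a parameter in $\zeta$ occurs $n_1$ times before the cut and $n_2$ times after it, this expression has degree at most $n_1+2n_2$ in that parameter. Our ordering gives $n_1\ge1$, and $n_1+n_2\le2$. The degree is thus at most 3, so the average over $\zeta$ may be taken over $\mathcal G^{d-j}$.

Now consider a coordinate $\varphi_m$. If $|\alpha_m|$ exceeds its number of occurrences, then $W(\alpha)=0$. Otherwise there are two cases.

- If $|\alpha_m|\le1$, no other frequency in $\{-2,\dots,2\}$ is congruent to $\alpha_m$ modulo 4. We may average $\varphi_m$ over $\mathcal G$.
- If $\alpha_m=\pm2$, give the two rotations separate angles $\varphi_m',\varphi_m''$. In $v$, each has frequencies in $\{-1,0,1\}$, and these sum to $\pm2$ only if both equal $\pm1$. We may average the two angles independently over $\mathcal G$, with weight $e^{\mp i(\varphi_m'+\varphi_m'')}$.

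Hence $|w(\zeta)\rangle=\mathbb E_\vartheta\,\chi(\vartheta)|\tilde v(\vartheta,\zeta)\rangle$. Here $\vartheta$ is a uniform list of Clifford angles, $\chi$ is a known phase, and $\tilde v$ is $v$ with the indicated angles separated. So

$$W(\alpha)=\mathbb E_{\zeta,\vartheta,\vartheta'}\ \overline{\chi(\vartheta')}\chi(\vartheta)\,\langle\tilde v(\vartheta',\zeta)|\tilde v(\vartheta,\zeta)\rangle ,$$

with all angles in $\mathcal G$. The inner product is between stabiliser states. ∎

Now run the tree search of [9]. Start from the empty prefix. At each level, extend every surviving prefix by each of the five possible entries and estimate the new weights to within $\epsilon^2/4$. Keep a prefix if its estimate is at least $3\epsilon^2/4$.

Every prefix of a heavy frequency survives, and at most $2/\epsilon^2$ prefixes survive at each level. The search takes time $\mathrm{poly}(S,1/\epsilon)$, which proves part (a). ∎

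### 3. Threefold sharing

By (A1), $p(\ell)=\|\psi_\ell\|^2$ is a probability distribution supported on $\{0,1,2,3\}^d$. Let $p_T$ be its marginal on $T\subseteq[d]$. For $\beta\in\mathbb Z^T$ define

$$F_T(\beta)=\sum_{y\in\mathbb Z^T}\sqrt{p_T(y)\,p_T(y+\beta)},\qquad F_\emptyset=1 .$$

Two applications of Cauchy–Schwarz to (A1) give, for every $T$,

$$|\hat c_\omega|\le F_{[d]}(\omega)\le F_T(\omega_T). \tag{C1}$$

The next lemma conditions on coordinates until a potential stops changing, a strategy familiar from correlation rounding [14].

**Lemma 7 (A few entries determine a heavy frequency).** *If $\omega$ is $\epsilon$-heavy, there is a set $T$ with $|T|\le33\ln(1/\epsilon)$ such that, for every $j\notin T$ and every integer $b\ne\omega_j$,*

$$F_{T\cup\{j\}}(\omega_T,\omega_j)\ge F_{T\cup\{j\}}(\omega_T,b)+0.03\,\epsilon .$$

*Proof.* For $j\notin T$, write $R_j(b)=F_{T\cup\{j\}}(\omega_T,b)/F_T(\omega_T)$. Start with $T=\emptyset$. While some $j\notin T$ has $R_j(\omega_j)<0.97$, add it to $T$. By (C1), we always have

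$$\epsilon\le F_T(\omega_T)\le0.97^{|T|}.$$

The process therefore stops with $|T|\le33\ln(1/\epsilon)$, and then $R_j(\omega_j)\ge0.97$ for all $j\notin T$.

Fix such a $j$. Define the probability distribution

$$\lambda(y)=\frac{\sqrt{p_T(y)\,p_T(y+\omega_T)}}{F_T(\omega_T)} .$$

For $y$ in its support and $m\in\mathbb Z$, set

$$f(y,m)=\sqrt{\lambda(y)\,p(\ell_j=m\mid\ell_T=y)},$$

$$g_b(y,m)=\sqrt{\lambda(y)\,p(\ell_j=m+b\mid\ell_T=y+\omega_T)}.$$

These are unit vectors, and $R_j(b)=\langle f,g_b\rangle$.

Let $q$ be a real unit vector supported on $\{0,1,2,3\}$, and let $\Delta\ne0$ be an integer. Then $\sum_mq(m)q(m+\Delta)$ is half the adjacency quadratic form of a disjoint union of paths, each with at most four vertices. It is therefore at most $\cos(\pi/5)<0.81$. Applying this for each $y$ gives $\langle g_b,g_{\omega_j}\rangle<0.81$. Thus

$$R_j(b)+R_j(\omega_j)\le\|g_b+g_{\omega_j}\|<\sqrt{3.62}<1.91 .$$

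It follows that $R_j(\omega_j)-R_j(b)\ge2(0.97)-1.91=0.03$. Multiplying by $F_T(\omega_T)\ge\epsilon$ completes the proof. ∎

The marginals of $p$ can be estimated classically. Draw $\theta,\theta'\in\mathcal G^d$ uniformly, independent on $T$ and equal outside $T$. Since $0,1,2,3$ are distinct modulo 4,

$$p_T(y)=\mathbb E\big[e^{-iy\cdot(\theta_T-\theta'_T)}\langle\psi(\theta')|\psi(\theta)\rangle\big]\qquad\text{for }y\in\{0,1,2,3\}^T .$$

The quantity averaged is efficiently computable and has modulus at most 1.

Let $t=\lfloor33\ln(1/\epsilon)\rfloor$. Estimate all marginal probabilities on at most $t+1$ coordinates to within $\xi=(0.005\,\epsilon\,4^{-t-1})^2$, taking real parts and clipping to $[0,1]$. Each square root in $F$ then has error at most $2\sqrt\xi$. There are at most $4^{t+1}$ of them, so each value of $F$ has error at most $0.01\epsilon$. Note that $1/\xi=\mathrm{poly}(1/\epsilon)$.

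For each $T$ with $|T|\le t$ and each $\beta\in\{-3,\dots,3\}^T$, form one candidate frequency. It equals $\beta$ on $T$. At each $j\notin T$, it equals a value $b\in\{-3,\dots,3\}$ that maximises the estimate of $F_{T\cup\{j\}}(\beta,b)$.

By Lemma 7, every heavy frequency is a candidate. There are at most $(7d+1)^t$ candidates, and the total time is $S^{O(\log(1/\epsilon))}$. This proves part (b). ∎

### 4. Arbitrary sharing with quantum queries

For completeness, we recall the standard algorithm [9]. Average each angle over $2k+1$ equally spaced points. Then $\hat c_\omega=\mathbb E\,e^{-i\omega\cdot\theta}C(\theta)$, and

$$\sum_{\omega:\ \omega_{[j]}=\alpha}|\hat c_\omega|^2=\mathbb E_{\varphi,\varphi',\zeta}\,e^{-i\alpha\cdot(\varphi-\varphi')}\,C(\varphi,\zeta)\,C(\varphi',\zeta).$$

Independent shots give bounded unbiased estimators of both quantities. The tree search with $2k+1$ children per node, followed by Section C.1, performs sparse recovery in time $\mathrm{poly}(S,s,1/\eta)$.

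## Appendix D: Proof of Theorem 4

An *AND measurement* on two qubits is the projective measurement $\{1-|11\rangle\langle11|,\ |11\rangle\langle11|\}$, with its outcome 0 or 1 stored in a fresh qubit. It preserves superpositions of $|00\rangle$, $|01\rangle$ and $|10\rangle$. All ancillas below start in $|0\rangle$, and discarding a qubit means never acting on it again.

### 1. AND measurements from random angles

**Lemma 8.** *For every $L\ge1$ there is a Clifford variational circuit with $O(L)$ gates and $2L$ parameters, each used four times, with the following property. After ancillas are discarded, it is within diamond distance $2\sqrt{2q(\theta)}$ of an AND measurement, where $\mathbb E_\theta\, q(\theta)=(3/4)^L$.*

*Proof.* The gate

$$G_{a,b\to t}(\theta)=\exp\!\big[-i\theta(1-Z_a)(1-Z_b)X_t/2\big]$$

is a product of four commuting rotations by $\theta$, with generators $X_t$, $-Z_aX_t$, $-Z_bX_t$ and $Z_aZ_bX_t$. It applies $e^{-2i\theta X_t}$ if $a=b=1$, and the identity otherwise.

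Let $a,b$ be the input qubits and $t$ the output ancilla. For $n=1,\dots,L$, take fresh ancillas $u_n,w_n$ and fresh parameters $\theta_n,\theta_n'$, and do the following.

1. Apply $G_{a,b\to u_n}(\theta_n)$.
2. Set $w_n=t\oplus1$, using a CNOT and an $X$ gate.
3. Apply $G_{u_n,w_n\to t}(\theta'_n)$.

At the end, copy $t$ to one more ancilla by a CNOT, and discard all ancillas except $t$.

The qubits $a,b$ act only as controls. On each of the inputs $00$, $01$ and $10$, the ancillas end in the same basis state, with $t=0$ and no phase.

Now take the input $11$. In round $n$, the component with $t=1$ gets $w_n=0$ and keeps $t=1$. The component with $t=0$ gets $w_n=1$, and a fraction $\sin^22\theta_n\,\sin^22\theta_n'$ of its squared norm moves to $t=1$. The final ancilla state is therefore $\sqrt q\,|\xi_0\rangle+\sqrt{1-q}\,|\xi_1\rangle$. Here $|\xi_c\rangle$ is a unit vector in which $t$ and its copy both equal $c$, and

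$$q(\theta)=\prod_{n=1}^L\big(1-\sin^22\theta_n\,\sin^22\theta'_n\big).$$

Its mean is $(3/4)^L$.

Replace this final state by $|\xi_1\rangle$. The resulting isometry gives exactly an AND measurement after discarding. It differs from the actual isometry by $(2-2\sqrt{1-q})^{1/2}\le\sqrt{2q}$ in operator norm. The diamond distance is at most twice this. ∎

Note that $q=1$ on the whole Clifford grid. The construction fails at every Clifford point and succeeds at most other points.

### 2. Universality without external feed-forward

Toffoli gates can be injected from a resource state [15], and Dennis [16] showed that measuring the CZ operator, which is an AND measurement, yields such states. These protocols choose gates according to measurement outcomes. A variational circuit cannot do so, and we must build that control from the same primitive.

**Lemma 9.** *A fixed sequence of $O(L)$ Clifford gates and AND measurements, with ancillas, implements a Toffoli gate to within diamond distance $2^{1-L}$.*

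*Proof.* Up to Hadamard gates, it suffices to implement CCZ. We call a qubit that stores a classical value a *bit*. Sums of bits are taken modulo 2.

*Classical logic.* NOT and XOR of bits are Clifford, and so are Pauli gates controlled by a bit. An AND measurement on two bits computes their AND. Thus we can compute any Boolean function of a few bits and use it to control a Pauli gate.

*Controlled Pauli measurements.* Let $c$ be a bit and $P$ a Pauli string on other qubits. Map $P$ to a single $Z$ by a Clifford circuit, AND-measure that qubit with $c$, and undo the Clifford circuit. If $c=0$, this does nothing and returns 0. If $c=1$, it measures $P$ and returns $m$ for the eigenvalue $(-1)^m$.

*Controlled CZ.* We use the standard measurement-based entangling gate (see, e.g., [17]). Take an ancilla $A$ in $|+\rangle$. Controlled on $c$, measure $Z_1Z_A$, then $X_AZ_2$, then $Z_A$, with outcomes $m_1,m_2,m_3$. If $c=1$, the basis state $|y_1y_2\rangle$ is multiplied by

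$$8^{-1/2}(-1)^{(y_2+m_2)(y_1+m_1+m_3)} .$$

The correction $Z_1^{m_2}Z_2^{m_1+m_3}$ leaves CZ, up to a global phase. If $c=0$, all outcomes are 0 and nothing happens.

*The resource state.* Take three ancillas with basis labels $z_1,z_2,z_3$, and a flag bit equal to 1. Repeat the following $L$ times.

1. Controlled on the flag, measure $X$ on each of the three ancillas. Apply $Z$ wherever the outcome is 1.
2. AND-measure the pairs $(z_1+1,\,z_3)$, $(z_2+1,\,z_3)$ and $(z_1+z_3,\,z_2+z_3)$. Each pair is computed in place with $X$ and CNOT gates, which are undone afterwards.
3. Let the new flag be the OR of the three outcomes of step 2.

All three outcomes vanish exactly on the strings $000,010,100,111$. If the flag is 1, step 1 prepares $|{+}{+}{+}\rangle$. With probability $1/2$, the round then ends with flag 0 and the state

$$\tfrac12\sum_{z_1,z_2}|z_1,z_2,z_1z_2\rangle .$$

Later rounds leave this state and the flag unchanged. After $L$ rounds, apply a Hadamard gate to the third ancilla. Except with probability $2^{-L}$, we hold $8^{-1/2}\sum_z(-1)^{z_1z_2z_3}|z\rangle$.

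*Injection.* Apply a CNOT from each of the three data qubits to the corresponding ancilla. Measure the ancillas in the computational basis, with outcomes $m_1,m_2,m_3$. The data state $|y_1y_2y_3\rangle$ is multiplied by

$$8^{-1/2}(-1)^{(y_1+m_1)(y_2+m_2)(y_3+m_3)} .$$

Apply $\mathrm{CZ}_{23}^{\,m_1}Z_1^{m_2m_3}$ and its two cyclic permutations, using the constructions above. What remains is CCZ, up to a global phase.

The overall channel is thus a mixture that gives CCZ weight at least $1-2^{-L}$. ∎

### 3. Completing the proof

Suppose $Q$ has $K$ Toffoli gates. Replace each one using Lemma 9. Then replace each of the $O(KL)$ AND measurements using Lemma 8, with fresh parameters every time. Finally, dephase the output qubit by a CNOT to a fresh ancilla, and apply $e^{-i\theta_1X_1/2}$, where $\theta_1$ now denotes one further parameter. The result is a unitary Clifford variational circuit with sharing 4.

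With ideal Toffoli gates, the cost function would be $\mu\cos\theta_1$. Diamond distances add under composition, so for every $\theta$,

$$|C(\theta)-\mu\cos\theta_1|\le K2^{1-L}+\sum_{g}2\sqrt{2q_g(\theta)},$$

where $g$ runs over the AND measurements. By the triangle inequality for $\|\cdot\|_2$,

$$\|C-\mu\cos\theta_1\|_2\le K2^{1-L}+O(KL)\,(3/4)^{L/2}.$$

This is at most $2^{-r}$ for some $L=O(r+\log(K+1))$.

Hadamard and Toffoli gates are universal for quantum computation [18]. After standard amplification, it is therefore BQP-hard to decide whether $\mu\ge0.9$ or $\mu\le-0.9$. Take $r\ge4$.

The coefficient of $e^{i\theta_1}$ in $C$ is within $1/16$ of $\mu/2$. Since $|\mu/2|\ge0.45$, estimating it to error $1/4$ determines the sign of $\mu$.

Also $\sigma_2(C)\le1/16$. Sparse recovery with $s=2$ and $\eta=1/4$ thus returns $g$ with $\|g-\mu\cos\theta_1\|_2\le3/8$. The coefficient of $e^{i\theta_1}$ in $g$ is within $3/8<0.45$ of $\mu/2$, which again determines the sign.

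Both tasks are solvable in quantum polynomial time by Appendix C.4. ∎

## Appendix E: Proof of Theorem 5

For a finitely supported function $\rho:\mathbb Z^d\to\mathbb C$, define its marginals by

$$\rho_T(y)=\sum_{\omega:\ \omega_T=y}\rho(\omega).$$

For $\rho=\hat c$, these are the Fourier coefficients of $C$ with all parameters outside $T$ set to zero. That circuit has at most $k|T|$ rotations. As in [1], its closed form can be computed exactly: expanding each rotation into two projectors, in both bra and ket, takes time $4^{k|T|}\mathrm{poly}(S)$.

We use a standard halving argument, which also underlies partial identification [19].

**Lemma 10.** *Every nonempty finite set $A\subset\mathbb Z^d$ has an element that is distinguished from all the others by its entries on at most $\log_2|A|$ coordinates.*

*Proof.* While more than one element remains, choose a coordinate on which the remaining elements disagree. Keep only those taking a least frequent value there. Each step at least halves the set and leaves it nonempty. ∎

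Let $t=\lfloor\log_2(s+1)\rfloor$. Lemma 10 gives a *zero test*: a function with at most $s+1$ nonzero values vanishes if and only if all its marginals on at most $t$ coordinates vanish.

Compute all marginals of $\hat c$ on at most $2t$ coordinates. Let $\rho$ be $\hat c$ with the terms found so far removed, so that the same marginals of $\rho$ are known. If the zero test shows that $\rho=0$, stop. Otherwise, for each pair $(T,y)$ with $|T|\le t$ and $\rho_T(y)\ne0$, do the following.

1. Form a candidate $\omega^*$ with $\omega^*_T=y$. For $j\notin T$, let $\omega^*_j$ be any $b$ with $\rho_{T\cup\{j\}}(y,b)\ne0$. Such a value exists, because these marginals sum to $\rho_T(y)$.
2. Apply the zero test to
$$\rho'(\omega)=\rho(\omega)\,\mathbf 1[\omega_T=y]-\rho_T(y)\,\mathbf 1[\omega=\omega^*].$$
This function has at most $s+1$ nonzero values. Its marginal on a set $T'$ with $|T'|\le t$ is obtained from the known marginal of $\rho$ on $T\cup T'$.

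If $\rho'=0$, then $\rho(\omega^*)=\rho_T(y)\ne0$. We have found a term of $C$ exactly, so we remove it and start again. Some pair must pass this test, namely the one that Lemma 10 provides for the support of $\rho$.

The algorithm ends after at most $s$ removals. There are at most $(d+1)^{2t}$ coordinate sets, and each costs $4^{2kt}\,\mathrm{poly}(S)$ to process. The remaining work is polynomial in $s$ and the size of the resulting table. The total time is $\mathrm{poly}(S)\,(2^kd)^{O(\log(s+1))}$. ∎
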